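# Robust Ellipsoidal Bounds from Data Augmentation: A Short Proof in the Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Symmetry-Constrained Causal Partial Identification*. The setting is a confounded linear model in which *partial identification (PI)* returns an ellipsoid around the least-squares solution, with the same positive radius before and after *data augmentation (DA)*. The theorem concerns any non-trivial, mean-preserving DA that leaves the causal function invariant. Such DA never raises the worst-case causal error, and it strictly lowers the pointwise worst-case error on average over Gaussian queries. The original argument passes through two propositions and six lemmas. Ours describes the augmented set by one contraction matrix, after which each half of the theorem is a single chain of inequalities. We recover the equality conditions, add stochastic dominance to the comparison of averages, and obtain the companion validity theorem from one set inclusion. We also show that a condition on the radii is needed: if they are recomputed to match the outcome variance, DA can raise both errors.

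## 1 Introduction

When a treatment $X$ and an outcome $Y$ have hidden common causes, regression does not recover the causal effect. *Partial identification (PI)* reports instead every effect compatible with the data and with a stated limit on confounding. One way to judge the resulting set is by the error of its worst member.

The manuscript *Symmetry-Constrained Causal Partial Identification*, cited below as [S], proposes to improve this set by *data augmentation (DA)* along known symmetries of the causal function. Its main result, Theorem 1, compares two ellipsoids of common radius in a linear model and finds that mean-preserving DA is favorable in worst-case error. The proof draws on resolvent identities, joint diagonalization, sandwich bounds for weighted norms, and a separate lemma on an interaction integral.

This paper proves the theorem without those tools. In coordinates where $X$ has identity covariance, the sets of errors before and after DA are

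$$c+rB\qquad\text{and}\qquad Mc+rM^{1/2}B,\qquad 0\prec M\preccurlyeq I,$$

where $B$ is the unit ball. We use this description in two ways.

1. **Robust bounds (Section 3.1).** The second set fits inside a ball that is no larger than the first, and whose center is no farther from the origin. For a ball, both worst-case metrics depend only on the radius and on that distance.
2. **Valid bounds (Section 3.2).** The contraction $M$ maps the first set into the second.

Section 3.3 examines the common radius, and is not needed for either theorem. No proof below relies on a result of [S].

## 2 Preliminaries

### 2.1 Linear model and data symmetries

Write $\Sigma_Z$ for the covariance of $Z$, $\Sigma_{Z,W}$ for a cross-covariance, and $\|v\|_A^2:=v^\top Av$.

**Assumption 1** (a linear model). $Y=f^\top X+\xi$ with $f\in\mathbb R^m$. The pair $(X,\xi)$ is centered and square-integrable, and $\Sigma_X\succ0$.

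**Assumption 2** (mean-preserving, invariant DA). The random transformation $G$ is independent of $(X,\xi)$, and $GX$ is square-integrable. For all $x$, $\mathbb E[Gx]=x$ and $f^\top(Gx)=f^\top x$.

In [S] the data are also Gaussian and $G$ comes from a group. We need neither property. Define the least-squares solutions and the added covariance by

$$h_{\rm erm}:=\Sigma_X^{-1}\Sigma_{X,Y},\qquad h_{\rm da+erm}:=\Sigma_{GX}^{-1}\Sigma_{GX,Y},\qquad \Delta:=\Sigma_{GX}-\Sigma_X .$$

We call DA *orthogonal to confounding*, written $\Delta\perp\Sigma_{X,\xi}$, if $\Delta\Sigma_X^{-1}\Sigma_{X,\xi}=0$. This is the meaning required in [S, Appendix A.1], where the condition is identified with $h_{\rm da+erm}=h_{\rm erm}$.

### 2.2 Partial identification and error metrics

The sets compared in Theorem 1 of [S] are

$$\mathcal H_{\rm pi}=\{h:\|h-h_{\rm erm}\|_{\Sigma_X}\le r\},\qquad \mathcal H_{\rm da+pi}=\{h:\|h-h_{\rm da+erm}\|_{\Sigma_{GX}}\le r\}.\tag{1}$$

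They come from a sensitivity model with parameters $\Gamma,\Gamma_0>0$. Call a centered, jointly Gaussian model $Y'=h^\top X'+\xi'$ a *candidate* if

$$\operatorname{Var}(\mathbb E[\xi'\mid X'])\le\Gamma\operatorname{Var}(\xi'),\qquad \operatorname{Var}(\xi')\le\Gamma_0 .\tag{2}$$

**Lemma 1** (the identified ellipsoids). *Under Assumptions 1 and 2, let $r^2=\Gamma_0\min\{\Gamma,1\}$. The coefficients $h$ of the candidates that reproduce $(\Sigma_X,\Sigma_{X,Y})$ form exactly $\mathcal H_{\rm pi}$. Those of the candidates that reproduce $(\Sigma_{GX},\Sigma_{GX,Y})$ form exactly $\mathcal H_{\rm da+pi}$.*

*Proof.* Given in Appendix A.4. ∎

The radius used in [S] is $r^2=\Gamma_0\Gamma$. Our theorems allow every $r>0$, so they cover both choices.

Under squared loss, the causal excess risk of $h$ is $\|h-f\|_{\Sigma_X}^2$, and at a query $x$ it is $(x^\top(h-f))^2$. For a set $\mathcal H$, the metrics of [S] are

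$$E^{{\rm do}(X)}_{\rm worst}(\mathcal H):=\max_{h\in\mathcal H}\|h-f\|^2_{\Sigma_X},\qquad E^{{\rm do}(x)}_{\rm worst}(\mathcal H):=\max_{h\in\mathcal H}\big(x^\top(h-f)\big)^2,$$

$$E^{{\rm do}(X)}_{\rm approx}(\mathcal H):=\min_{h\in\mathcal H}\|h-f\|^2_{\Sigma_X}.$$

## 3 Partial Identification with Data Augmentation

### 3.1 Robust bounds

**Theorem 1** (robust bounds with DA; [S, Theorem 1]). *Under Assumptions 1 and 2, let $\Delta\neq0$ and take the sets (1) with a common radius $r>0$. Then*

$$\kappa:=\lambda_{\max}(\Sigma_X\Sigma_{GX}^{-1})\le1,\qquad \nu:=\operatorname{tr}(\Sigma_X\Sigma_{GX}^{-1})<m,$$

*and*

$$\begin{aligned}E^{{\rm do}(X)}_{\rm worst}(\mathcal H_{\rm pi})&=\big(\|h_{\rm erm}-f\|_{\Sigma_X}+r\big)^2\\&\ge\big(\|h_{\rm da+erm}-f\|_{\Sigma_X}+\sqrt\kappa\,r\big)^2\ \ge\ E^{{\rm do}(X)}_{\rm worst}(\mathcal H_{\rm da+pi}).\end{aligned}\tag{3}$$

*The first inequality is tight iff (i) $\kappa=1$ and (ii) $\Delta\perp\Sigma_{X,\xi}$. The second is tight iff $\Sigma_X\Sigma_{GX}^{-1}\Sigma_{X,\xi}=\kappa\,\Sigma_{X,\xi}$. This last condition follows from (ii), and is equivalent to (ii) when $f\ne0$. Hence equality holds throughout iff (i) and (ii) hold.*

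*For queries $x\sim\mathcal N(0,\Sigma_X)$, there is $s\ge0$ such that*

$$\mathbb E_x\big[E^{{\rm do}(x)}_{\rm worst}(\mathcal H_{\rm pi})\big]>\|h_{\rm da+erm}-f\|^2_{\Sigma_X}+\nu r^2+s=\mathbb E_x\big[E^{{\rm do}(x)}_{\rm worst}(\mathcal H_{\rm da+pi})\big].\tag{4}$$

*Moreover, for every $t$,*

$$\mathbb P_x\big(E^{{\rm do}(x)}_{\rm worst}(\mathcal H_{\rm pi})>t\big)\ \ge\ \mathbb P_x\big(E^{{\rm do}(x)}_{\rm worst}(\mathcal H_{\rm da+pi})>t\big).\tag{5}$$

*Proof.* Given in Appendix A.1. ∎

Statements (3) and (4), with conditions (i) and (ii), are those of [S]. Statement (5) adds that DA raises no quantile of the pointwise worst-case error. Comparing distributions also shortens the proof, because the interaction term $s$ never has to be estimated.

The hypotheses $\Delta\ne0$ and $r>0$ are implicit in the strict inequality of [S]. If $\Delta=0$, the two sets coincide. If $r=0$, they are single points, and both comparisons reduce to $\|h_{\rm da+erm}-f\|_{\Sigma_X}\le\|h_{\rm erm}-f\|_{\Sigma_X}$. Our proof gives this too, with equality iff (ii).

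### 3.2 Valid bounds

**Theorem 2** (valid bounds with DA; [S, Theorem 2]). *Under Assumptions 1 and 2, the sets (1) with a common radius $r\ge0$ satisfy*

$$E^{{\rm do}(X)}_{\rm approx}(\mathcal H_{\rm da+pi})\le E^{{\rm do}(X)}_{\rm approx}(\mathcal H_{\rm pi}),$$

*with equality iff $f\in\mathcal H_{\rm pi}$ or $\Delta\perp\Sigma_{X,\xi}$.*

*Proof.* Given in Appendix A.2. ∎

In particular, an ellipsoid that contains $f$ still does so after DA. The first equality case is phrased in [S] as correct specification of the sensitivity model. The property used in its proof is $f\in\mathcal H_{\rm pi}$.

### 3.3 Bounds that also match the outcome variance

The general definition of PI in [S, Section 2.3] asks a candidate to reproduce the whole observed law. For Gaussian data this adds one requirement to Lemma 1, namely $\operatorname{Var}(Y')=\operatorname{Var}(Y)$. Denote the resulting sets by $\mathcal H^*_{\rm pi}$ and $\mathcal H^*_{\rm da+pi}$.

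Lemma 2 of [S] equates these sets with (1), but its proof shows only inclusion in (1). Their exact radii depend on the residual variances

$$\sigma^2:=\operatorname{Var}(Y-h_{\rm erm}^\top X),\qquad \tilde\sigma^2:=\operatorname{Var}(Y-h_{\rm da+erm}^\top GX).$$

**Proposition 1** (variance-matched bounds). *Let Assumptions 1 and 2 hold, with $\Delta\ne0$.*

*(a) Suppose $(1-\Gamma)\Gamma_0\le\sigma^2$ and $\tilde\sigma^2<\Gamma_0$. Then (3) and (5) hold for the starred sets with $r^2=\Gamma_0-\sigma^2$. Equality holds throughout (3) iff (i) and (ii) hold, and DA strictly lowers $\mathbb E_x[E^{{\rm do}(x)}_{\rm worst}]$.*

*(b) There is a correctly specified Gaussian example, outside the range of (a), in which DA strictly raises both $E^{{\rm do}(X)}_{\rm worst}$ and $\mathbb E_x[E^{{\rm do}(x)}_{\rm worst}]$ for the starred sets.*

*Proof.* Given in Appendix A.3. ∎

The first hypothesis of (a) is automatic when $\Gamma\ge1$. By (b), Theorem 1 of [S] is false in general for the starred sets. It must be read as a statement about (1), the sets from which its original proof starts.

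## 4 Related Work

**The original proof.** Theorems 1 and 2 are due to [S], apart from (5) and the eigenvector form of the tightness condition, which restates the criterion in its Lemma 3. The triangle inequality behind (3) and the idea of using Gaussian rotational symmetry also come from [S].

The main change is the order of the steps. Lemma 5 of [S] rotates an integral containing an anisotropic norm, and is false in the generality stated (Appendix A.4). We enlarge the ellipsoid to a ball first and rotate afterwards. Whitening once at the outset replaces the matrix computations in its Propositions 1 and 2 and Lemmas 6 and 7. A set inclusion replaces its Lemma 4.

**Symmetry in causal inference.** Akbar et al. (2025) showed that outcome-invariant DA does not increase the causal error of least squares in a linear Gaussian model. That is the step $\|Mc\|\le\|c\|$ below. Akbar et al. (2026) study symmetry-informed PI in a revised framework, where sharpening is subject to observable conditions. We claim no priority for the observation that some condition is needed. The proof in [S] is the only earlier proof of (3) and (4) known to us; we have not examined the appendix of Akbar et al. (2026).

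**Noise and sensitivity analysis.** Shrinkage of regression coefficients by input noise is classical, both as attenuation under measurement error (Fuller, 1987) and as Tikhonov regularization (Bishop, 1995). Our $M$ is the corresponding attenuation matrix. The dependence of $R^2$-based bias bounds on residual variance is also standard (Cinelli & Hazlett, 2020; Zheng et al., 2021).

## 5 Limitations and Assumptions

**Model.** The results are population statements for a linear causal function with an exact symmetry. Claims (4) and (5) use Gaussian queries with covariance $\Sigma_X$.

**Radius.** The theorems keep the radius fixed under DA. For variance-matched sets, Proposition 1 gives a sufficient condition and a counterexample, but no full classification.

## 6 Conclusion

In the linear model with a common radius, mean-preserving invariant DA applies a contraction to the center of the error ellipsoid and the square root of that contraction to its shape. Robustness follows by enclosing the result in a ball. Validity follows by applying the contraction to the best baseline hypothesis.

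## References

[S] *Symmetry-Constrained Causal Partial Identification.* Anonymous manuscript.

U. Akbar, N. Kilbertus, H. Shen, K. Muandet and B. Dai. An analysis of causal effect estimation using outcome invariant data augmentation. *NeurIPS*, 2025. arXiv:2510.25128.

U. Akbar, Z. Zaidi, N. Kilbertus, K. Muandet and B. Dai. Symmetry-informed causal partial identification. arXiv:2610.09230, 2026.

C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7(1):108–116, 1995.

C. Cinelli and C. Hazlett. Making sense of sensitivity: extending omitted variable bias. *Journal of the Royal Statistical Society, Series B*, 82(1):39–67, 2020.

W. A. Fuller. *Measurement Error Models.* Wiley, 1987.

J. Zheng, A. D'Amour and A. Franks. Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412, 2021.

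## A Proofs

### A.1 Proof of Theorem 1: robust bounds with DA

**The two sets.** Multiply $X$, $GX$ and $x$ by $\Sigma_X^{-1/2}$, and all coefficient vectors by $\Sigma_X^{1/2}$. This preserves the errors, $\kappa$, $\nu$ and the equality conditions, so assume $\Sigma_X=I$. Put $c:=\Sigma_{X,\xi}$. Condition (ii) now reads $\Delta c=0$.

The noise $N:=GX-X$ has mean zero given $(X,\xi)$. Hence $\Delta=\mathbb E[NN^\top]\succcurlyeq0$ and $\Sigma_{GX,\xi}=c$. The matrix $M:=\Sigma_{GX}^{-1}=(I+\Delta)^{-1}$ is therefore symmetric, with eigenvalues in $(0,1]$, and its fixed vectors are $\ker\Delta$. So $\kappa=\lambda_{\max}(M)\le1$, and $\nu=\operatorname{tr}M<m$ when $\Delta\ne0$. Also, for every $v$,

$$\|Mv\|\le\|v\|\quad\text{and}\quad\|M^{1/2}v\|\le\|v\|,\qquad\text{each with equality iff }\Delta v=0.\tag{6}$$

Since $Y=f^\top X+\xi=f^\top GX+\xi$, we have $h_{\rm erm}=f+c$ and $h_{\rm da+erm}=f+Mc$. With $B$ the closed unit ball,

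$$\mathcal H_{\rm pi}-f=c+rB,\qquad \mathcal H_{\rm da+pi}-f=Mc+rM^{1/2}B.\tag{7}$$

**Population error.** By the triangle inequality and (6),

$$\max_{u\in B}\|c+ru\|=\|c\|+r\ \ge\ \|Mc\|+\sqrt\kappa\,r\ \ge\ \max_{u\in B}\|Mc+rM^{1/2}u\|.$$

Squaring gives (3).

**Equality cases.** By (6) and $r>0$, the first inequality is tight iff $\kappa=1$ and $\Delta c=0$. The second is tight iff $Mc$ is a non-negative multiple of some unit vector $u$ with $Mu=\kappa u$. As $M$ is invertible, this means $Mc=\kappa c$.

Condition (ii) says $Mc=c$. It forces $c=0$ or $\kappa=1$, and so implies $Mc=\kappa c$. If $f\ne0$, then $f^\top N=0$ gives $\Delta f=0$, so $\kappa=1$ and the two conditions agree.

**Pointwise error.** By (7) and Cauchy–Schwarz, the largest values of $|x^\top(h-f)|$ before and after DA are

$$W=|x^\top c|+r\|x\|,\qquad \widetilde W=|x^\top Mc|+r\|M^{1/2}x\|.$$

The law of $x\sim\mathcal N(0,I)$ is invariant under orthogonal maps. So for fixed $v$, the pair $(|x^\top v|,\|x\|)$ has the same law as $(\|v\||x_1|,\|x\|)$. Together with (6), this gives

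$$\widetilde W\ <\ |x^\top Mc|+r\|x\|\ \overset{d}{=}\ \|Mc\||x_1|+r\|x\|\ \le\ \|c\||x_1|+r\|x\|\ \overset{d}{=}\ W .$$

The strict inequality holds almost surely, because $r>0$ and $\ker\Delta$ is a proper subspace. The chain proves (5) and $\mathbb E\widetilde W^2<\mathbb EW^2<\infty$. Finally, expanding the square,

$$\mathbb E\widetilde W^2=\|Mc\|^2+\nu r^2+s,\qquad s:=2r\,\mathbb E\big[|x^\top Mc|\,\|M^{1/2}x\|\big]\ge0,$$

which completes (4). ∎

### A.2 Proof of Theorem 2: valid bounds with DA

Keep the coordinates of Appendix A.1. Equations (6) and (7) also hold when $r=0$ or $\Delta=0$. Since $M^{1/2}B\subseteq B$,

$$M(c+rB)\subseteq Mc+rM^{1/2}B .$$

Let $v$ be the point of $c+rB$ nearest the origin, which is a scalar multiple of $c$. Then $Mv\in\mathcal H_{\rm da+pi}-f$ and $\|Mv\|\le\|v\|$. This proves the inequality.

By (6), equality requires $\Delta v=0$, so $v=0$ or $\Delta c=0$. Conversely, $v=0$ means $f\in\mathcal H_{\rm pi}$, and then both errors vanish. If $\Delta c=0$, then $Mc=c$, so $\mathcal H_{\rm da+pi}\subseteq\mathcal H_{\rm pi}$ and the reverse inequality holds. ∎

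### A.3 Proof of Proposition 1: variance-matched bounds

**Exact radii.** Fix $h$ and put $t:=\|h-h_{\rm erm}\|_{\Sigma_X}^2$. Matching all second moments determines the Gaussian law of $(X',Y')$. The residual $\xi'=Y'-h^\top X'$ then has variance $\sigma^2+t$, of which $X'$ explains $t$. So (2) holds iff $t\le R(\sigma^2)$, where

$$R(v):=\min\Big\{\frac{\Gamma v}{1-\Gamma},\ \Gamma_0-v\Big\}$$

and the first entry is $+\infty$ if $\Gamma\ge1$. The same computation applies after DA. The starred sets are therefore the ellipsoids (1) with squared radii $R(\sigma^2)$ and $R(\tilde\sigma^2)$.

In the coordinates of Appendix A.1, the least-squares residuals are $\xi-c^\top X$ and $\xi-(Mc)^\top GX$. Hence

$$\sigma^2=\operatorname{Var}(\xi)-\|c\|^2\ \le\ \operatorname{Var}(\xi)-c^\top Mc=\tilde\sigma^2,$$

with equality under (ii).

**Part (a).** For $v\ge(1-\Gamma)\Gamma_0$ we have $R(v)=\Gamma_0-v$. So $0<R(\tilde\sigma^2)\le R(\sigma^2)=r^2$. It follows that $\mathcal H^*_{\rm pi}=\mathcal H_{\rm pi}$ and $\emptyset\ne\mathcal H^*_{\rm da+pi}\subseteq\mathcal H_{\rm da+pi}$, where the inclusion is an equality under (ii). Each claim now follows from Theorem 1.

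**Part (b).** Let $X_1,X_2,\varepsilon,\eta$ be independent standard normal variables. Set

$$f=(0,1)^\top,\qquad \xi=4X_1+\varepsilon,\qquad Gx=x+(\eta,0)^\top,\qquad \Gamma=\tfrac{16}{17},\qquad\Gamma_0=153 .$$

Assumptions 1 and 2 hold, and the true model satisfies (2). Here $c=(4,0)^\top$, $M=\operatorname{diag}(\tfrac12,1)$, $\sigma^2=1$ and $\tilde\sigma^2=9$. The radii are $4$ before DA and $12$ after it.

Before DA, the population worst-case error is $(4+4)^2=64$. After DA, the error set contains $(2,12)^\top$, so that error is at least $148$.

Before DA, the average pointwise worst-case error is $\mathbb E(4|x_1|+4\|x\|)^2\le64\,\mathbb E\|x\|^2=128$. After DA, it is at least $12^2\operatorname{tr}M=216$. ∎

### A.4 Supporting lemma and examples

**Proof of Lemma 1.** A candidate that reproduces $(\Sigma_X,\Sigma_{X,Y})$ has $\Sigma_{X',\xi'}=\Sigma_X(h_{\rm erm}-h)$. By Gaussianity,

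$$\operatorname{Var}(\mathbb E[\xi'\mid X'])=\|h-h_{\rm erm}\|^2_{\Sigma_X}=:t .$$

By (2) and $t\le\operatorname{Var}(\xi')$, we get $t\le r^2$.

Conversely, suppose $t\le r^2$. Take $X'\sim\mathcal N(0,\Sigma_X)$ and $\xi'=(h_{\rm erm}-h)^\top X'+\varepsilon$, with independent $\varepsilon\sim\mathcal N(0,\Gamma_0-t)$. This model reproduces both moments and has $\operatorname{Var}(\xi')=\Gamma_0$, so it satisfies (2).

The argument for $GX$ is identical, since $\Sigma_{GX}\succ0$ by Appendix A.1. ∎

The two examples below support remarks in the main text. No proof uses them.

**Example 1** (the meaning of orthogonality). Take $\Sigma_X=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, $\Delta=\operatorname{diag}(0,1)$ and $f=\Sigma_{X,\xi}=(1,0)^\top$. Then $\kappa=1$ and $\Delta\Sigma_{X,\xi}=0$. However, $\Delta\Sigma_X^{-1}\Sigma_{X,\xi}=(0,-1)^\top$, so the first inequality in (3) is strict. Condition (ii) therefore cannot mean Euclidean orthogonality in the original coordinates.

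**Example 2** (the interaction integral). For $x\sim\mathcal N(0,I_2)$, let $J(b,A):=\mathbb E\big[|b^\top x|\,\|x\|_A\big]$. Lemma 5 of [S] asserts that $J(b_2,A_2)<J(b_1,A_1)$ whenever $\|b_2\|<\|b_1\|$ and $0\prec A_2\prec A_1$. For $0<\delta<1$, take

$$b_1=(0,1)^\top,\quad b_2=(1-\delta,0)^\top,\quad A_1=\operatorname{diag}(1,0)+2\delta I,\quad A_2=\operatorname{diag}(1,0)+\delta I .$$

As $\delta\to0$, $J(b_1,A_1)\to\mathbb E|x_1x_2|=2/\pi$, while $J(b_2,A_2)\to\mathbb Ex_1^2=1$. The assertion fails for small $\delta$. Theorem 1 is unaffected, because its baseline norm is isotropic after whitening.
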